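\documentclass{ifacconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}

\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{Lemma}{\textbf{Lemma}}
\newtheorem{Corollary}{\textbf{Corollary}}
\newtheorem{Definition}{\textbf{Definition}}
\newtheorem{Remark}{\textbf{Remark}}

\newcommand{\Pset}{\mathbb{P}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\Norm}[1]{\|#1\|}
\newcommand{\Uinf}{\|u\|_{l_\infty}}
\newcommand{\KMt}{\widetilde{K}_M}

\begin{document}
\begin{frontmatter}

\title{A short proof of the error bound for quadratically stable,
frozen-minimal and frozen-equivalent LPV models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alkhoury, Petreczky and Merc\`ere bounded the output difference of two
discrete-time Linear Parameter-Varying (LPV) models that are quadratically
stable, frozen-minimal and frozen-equivalent. Their bound concerns zero initial
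states, bounded inputs, and scheduling signals that are constant on blocks of
equal length. We derive it from one exact error equation and one geometric
series, without a separate analysis of blocks and switches. The bound that is
uniform in the scheduling signal is obtained exactly as published. In the
signal-dependent bound, two indices appear in one order in the published
definition and in the opposite order in the published proof. We prove the bound
for the order used in that proof. For the printed order, we show that it can
fail, and that it holds after a change of one constant.
\end{abstract}
\end{frontmatter}

\section{INTRODUCTION}

Local identification of a Linear Parameter-Varying (LPV) system starts from
Linear Time-Invariant (LTI) models estimated at fixed operating points, see
\cite{Toth2010}. Each of these \emph{frozen} models comes in its own state
basis. Without structural assumptions, the frozen models do not determine how
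their bases should be aligned \citep{Zhang2017}. Moreover, a
scheduling-dependent change of basis involves two consecutive values of the
scheduling signal \citep{Kulcsar2011}, and experiments at constant scheduling
cannot tell these two values apart. Hence LPV models with identical frozen
transfer functions may respond differently once the scheduling signal moves.

The size of this effect was estimated in \cite[Theorem~1]{APM}, for
quadratically stable models whose frozen models are minimal. The estimate
applies to zero initial states, bounded inputs, and scheduling signals that are
constant on consecutive blocks of length $\Delta\geq1$. Its original proof, the
only one known to us, has three stages: an estimate inside a block, an estimate
across the boundary of two blocks, and a recursion over the blocks.

In this paper, we replace the three stages by one observation. The state error
obeys, \emph{at every time instant}, the state equation of the first model,
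driven by the increments of the change of basis. These increments vanish unless
the scheduling signal switches, so the bound is the sum of a geometric series.
Factoring the increments in two ways gives
\begin{enumerate}
\item the bound of \cite{APM}, with the same hypotheses and constants, where
the mismatch between consecutive bases is measured as in the original proof;
\item a companion bound for the mismatch as it is printed in
\cite[Eq.~(12)]{APM}, where two indices are exchanged.
\end{enumerate}
The distinction is necessary: a scalar example violates the printed
signal-dependent inequality for admissible values of its constants. The bound
that is uniform in the scheduling signal is not affected.

The ingredients are not new. The comparison of the two states through the
frozen isomorphism, the one-step estimate behind the constant in the bound, and
the arguments for the finiteness of the constants come from \cite{APM}. Driving
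an error equation by a residual is standard in model reduction, see,
\emph{e.g.}, \cite{Grepl2005}, \cite{Haasdonk2011} and, for time-dependent
bases, \cite{Billaud2016}. Our contribution is the shorter argument that this
device gives here, together with the correction of the statement.

\textbf{Outline of the paper.} Section~\ref{sec:problem} fixes the terminology.
Section~\ref{sec:main} states the bound and compares the two proofs.
Section~\ref{sec:example} contains the scalar example, and
Section~\ref{sec:conclusion} sums up. All proofs are given in
Appendix~\ref{app:proofs}.

\section{Problem formulation}\label{sec:problem}

Throughout, $\mathbb{N}=\{0,1,\ldots\}$, $I$ is the identity matrix, and
$\Norm{\cdot}$ is the Euclidean norm or the matrix norm it induces. We fix a
nonempty compact set $\Pset\subset\mathbb{R}^{n_\mathrm{p}}$. Its points are
written $\bfp$, and $\mathcal{P}$ is the set of scheduling signals
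$p:\mathbb{N}\to\Pset$.

\begin{Definition}[LPV model]
An LPV model is a triple $\Sigma=(A,B,C)$ of continuous real matrix functions
on $\Pset$, which represents the equations
\begin{equation}\label{eq:lpv}
\begin{aligned}
x(t+1)&=A(p(t))x(t)+B(p(t))u(t),\\
y(t)&=C(p(t))x(t),
\end{aligned}
\end{equation}
with $x(t)\in\mathbb{R}^{n_\mathrm{x}}$, $u(t)\in\mathbb{R}^{n_\mathrm{u}}$ and
$y(t)\in\mathbb{R}^{n_\mathrm{y}}$. The output $y$ obtained from $x(0)=0$ is
denoted by $Y_\Sigma(u,p)$.
\end{Definition}

\begin{Definition}[Frozen models]
The frozen model of $\Sigma$ at $\bfp$ is the LTI model
$(A(\bfp),B(\bfp),C(\bfp))$. We call $\Sigma$ \emph{frozen-minimal} if all its
frozen models are reachable and observable. Two LPV models are
\emph{frozen-equivalent} if, at each $\bfp\in\Pset$, their frozen models have
equal transfer functions.
\end{Definition}

\begin{Definition}[Quadratic stability]
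The model $\Sigma$ is \emph{quadratically stable} if some symmetric matrix
$P>0$ satisfies $A(\bfp)^\top PA(\bfp)<P$ for every $\bfp\in\Pset$.
\end{Definition}

An input is \emph{bounded} if $\Uinf=\sup_t\Norm{u(t)}$ is finite. For an
integer $\Delta\geq1$, let $\mathcal{S}_\Delta$ consist of the signals
$p\in\mathcal{P}$ that are constant on each block
$\{k\Delta,\ldots,k\Delta+\Delta-1\}$, $k\in\mathbb{N}$. In particular,
$\mathcal{S}_1=\mathcal{P}$. Given two models $\Sigma=(A,B,C)$ and
$\hat\Sigma=(\hat A,\hat B,\hat C)$, the problem is to bound
\[
E_{u,p}(t)=\Norm{Y_\Sigma(u,p)(t)-Y_{\hat\Sigma}(u,p)(t)}.
\]

\section{Main results}\label{sec:main}

In this section, $\Sigma$ and $\hat\Sigma$ are frozen-minimal,
frozen-equivalent and quadratically stable.

\subsection{Preliminaries}\label{sec:prelim}

The only result we use without proof is the classical isomorphism theorem: two
minimal LTI models with the same transfer function are related by a unique
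nonsingular change of state basis, see \cite{Rugh1996}. Thus, for each
$\bfp\in\Pset$, there is a unique nonsingular matrix $T(\bfp)$ such that,
pointwise on $\Pset$,
\begin{equation}\label{eq:iso}
T\hat A=AT,\qquad T\hat B=B,\qquad \hat C=CT.
\end{equation}
The next lemma serves only to make the constants in the bound well defined.

\begin{Lemma}\label{lem:constants}
The maps $T$ and $T^{-1}$ are continuous. After a constant change of state
basis in each model, there are $\alpha,\hat\alpha\in[0,1)$ with
\begin{equation}\label{eq:alpha}
\Norm{A(\bfp)}\leq\alpha,\quad\Norm{\hat A(\bfp)}\leq\hat\alpha
\quad\text{for all }\bfp\in\Pset.
\end{equation}
There is then $\mu_1>0$ such that, for all $p\in\mathcal{P}$ and all bounded
$u$, the state of $\hat\Sigma$ with $\hat x(0)=0$ satisfies
\begin{equation}\label{eq:mu}
\sup_t\Norm{\hat x(t)}\leq\mu_1\Uinf.
\end{equation}
\end{Lemma}

Lemma~\ref{lem:constants} is proved in Appendix~\ref{app:lemma}. Constant
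changes of basis affect neither the outputs nor the hypotheses. As in
\cite{APM}, we work from now on in bases where \eqref{eq:alpha} holds, and we
compute $T$ and all constants in those bases. We fix any $\alpha$ and $\mu_1$
as in the lemma.

Let $K_B$, $K_C$ and $K_T$ be the maxima over $\Pset$ of $\Norm{B(\bfp)}$,
$\Norm{C(\bfp)}$ and $\Norm{T(\bfp)}$. Put
$M_{\bfp_1,\bfp_2}=T(\bfp_1)T(\bfp_2)^{-1}$ and
\begin{align}
K_M(p)&=\sup_{s\in\mathbb{N}}\Norm{I-M_{p(s),p(s+1)}},\label{eq:printed}\\
\KMt(p)&=\sup_{s\in\mathbb{N}}\Norm{I-M_{p(s+1),p(s)}},\label{eq:used}\\
K_M&=\max_{\bfp_1,\bfp_2\in\Pset}\Norm{I-M_{\bfp_1,\bfp_2}}.
\end{align}
All these numbers are finite, by continuity and compactness. Any two points of
$\Pset$ can be consecutive values of a signal, so $K_M$ is the least upper
bound over $p\in\mathcal{P}$ of both $K_M(p)$ and $\KMt(p)$.

\subsection{General error bound}

With the convention $0^0=1$, define
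\begin{equation}\label{eq:g}
g(\Delta,K,i)=\frac{\alpha^i}{1-\alpha^\Delta}\,K\,(\alpha K_T\mu_1+K_B)K_C.
\end{equation}

\begin{Theorem}[Output difference]\label{th:main}
Suppose that $\Sigma$ and $\hat\Sigma$ are frozen-minimal, frozen-equivalent
and quadratically stable, with bases and constants as in
Subsection~\ref{sec:prelim}. Let $\Delta\geq1$, $p\in\mathcal{S}_\Delta$,
$t\in\mathbb{N}$ and $i=t\bmod\Delta$. Then, for every bounded input $u$,
\begin{equation}\label{eq:main}
\begin{aligned}
E_{u,p}(t)&\leq g(\Delta,\KMt(p),i)\,\Uinf\\
&\leq g(\Delta,K_M,i)\,\Uinf,
\end{aligned}
\end{equation}
and also
\begin{equation}\label{eq:companion}
E_{u,p}(t)\leq\frac{\alpha^i}{1-\alpha^\Delta}\,K_M(p)K_T\mu_1K_C\,\Uinf.
\end{equation}
\end{Theorem}

Theorem~\ref{th:main} is proved in Appendix~\ref{app:main}.

\begin{Remark}[The order of the indices]
Theorem~1 of \cite{APM} is printed as \eqref{eq:main} with $K_M(p)$ in place of
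$\KMt(p)$. However, the matrix estimated in step two of its proof is
$I-M_{p(s+1),p(s)}$, so what that proof establishes is \eqref{eq:main}.
Section~\ref{sec:example} shows that the printed version does not hold for
\emph{every} admissible $\mu_1$.

For $\alpha>0$, the printed version does hold for a \emph{suitable} $\mu_1$.
Indeed, if $\mu_1$ satisfies \eqref{eq:mu}, then so does $\mu_1'=\mu_1/\alpha$,
and $K_T\mu_1\leq\alpha K_T\mu_1'+K_B$. Hence \eqref{eq:companion} gives the
printed inequality with $\mu_1'$ as the state gain.
\end{Remark}

\subsection{Special cases}

The consequences drawn in \cite[Theorems~2 and~3]{APM} do not depend on the
order of the indices.

\begin{Corollary}[Long blocks and slow signals]\label{cor:special}
Under the hypotheses of Theorem~\ref{th:main} on $\Sigma$ and $\hat\Sigma$, let
$\varepsilon>0$. There are $\Delta_m,\delta_m>0$ such that
$E_{u,p}(t)\leq\varepsilon\Uinf$ for every bounded $u$, in each of the
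following cases:
\begin{enumerate}
\item $p\in\mathcal{S}_\Delta$ and $t\bmod\Delta>\Delta_m$;
\item $\Norm{p(s+1)-p(s)}<\delta_m$ for all $s\in\mathbb{N}$, and
$t\in\mathbb{N}$ is arbitrary.
\end{enumerate}
\end{Corollary}

Corollary~\ref{cor:special} is proved in Appendix~\ref{app:special}.

\subsection{Discussion: what is simplified}

Both proofs study the error $x(t)-T(p(t))\hat x(t)$. The original one derives
two different inequalities for its norm, one inside a block and one at a
boundary. It then combines them in a recursion over the block number, with the
first block as a separate starting case.

Here, the single identity \eqref{eq:error} is valid for every time instant and
every scheduling signal. There is no block index, no boundary case and no
second recursion. The block structure enters once, to say which terms of a sum
can be nonzero. This also explains the form of the bound:
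$\alpha^i/(1-\alpha^\Delta)$ adds up the decay factors of past switches, and
$\KMt(p)(\alpha K_T\mu_1+K_B)\Uinf$ bounds the state error that one switch
creates.

\section{Illustrative example}\label{sec:example}

Let $\Pset=[1,2]$ and $0\leq a<1$, and consider the scalar models
\[
\Sigma=(a,\,1,\,1),\qquad\hat\Sigma=(a,\,1/\bfp,\,\bfp).
\]
Both are quadratically stable and frozen-minimal, and every frozen transfer
function equals $1/(z-a)$. Here $T(\bfp)=\bfp$, $K_B=K_C=1$ and $K_T=2$. The
values $\alpha=\hat\alpha=a$ and $\mu_1=1/(1-a)$ satisfy \eqref{eq:alpha} and
\eqref{eq:mu}, and they give
\[
g(1,K,0)=\frac{1+a}{(1-a)^2}\,K.
\]
Take $\Delta=1$, $u\equiv1$, $p(0)=1$ and $p(t)=2$ for $t\geq1$. Then
$x(1)=\hat x(1)=1$, so the two outputs at time $1$ are $1$ and $2$. Thus
\[
E_{u,p}(1)=1,\qquad K_M(p)=\tfrac12,\qquad\KMt(p)=1.
\]
For $a=1/5$ we get $g(1,K_M(p),0)=15/16<1$. Hence $\KMt(p)$ cannot be replaced
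by $K_M(p)$ in \eqref{eq:main}.

For $a=0$, both the first inequality of \eqref{eq:main} and
\eqref{eq:companion} are equalities at $t=1$, so neither can be improved by a
universal factor smaller than one. This case also shows that a small
$\sup_{\bfp}\Norm{A(\bfp)}$ does not by itself force a small error at a
switching instant. For that reason, \cite[Theorem~4]{APM}, which asserts that
it does, has no counterpart in Corollary~\ref{cor:special}.

\section{CONCLUSIONS}\label{sec:conclusion}

For quadratically stable, frozen-minimal and frozen-equivalent LPV models
started at zero, the output difference is the response of a stable system to
impulses placed at the switching instants. Summing these responses proves the
bound of \cite{APM}, with the index order used in its original proof and with
no loss in the constants. The same sum gives a valid bound for the index order
of the printed statement.

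\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:constants}}\label{app:lemma}

Let $R=[B,AB,\ldots,A^{n_\mathrm{x}-1}B]$, and define $\hat R$ likewise. By
\eqref{eq:iso}, $T\hat R=R$. By reachability, $\hat R$ has full row rank at
every $\bfp$. Hence $T=R\hat R^\top(\hat R\hat R^\top)^{-1}$ is continuous, and
so is its pointwise inverse.

With $S=P^{1/2}$, the inequality $A(\bfp)^\top PA(\bfp)<P$ says that
$\Norm{SA(\bfp)S^{-1}}<1$. Since $\Pset$ is compact, the maximum of this norm
is also less than $1$. The same applies to $\hat\Sigma$, with its own matrix
$P$, which gives \eqref{eq:alpha}.

Finally, put $b=\max_{\bfp}\Norm{\hat B(\bfp)}$. Then
$\Norm{\hat x(t+1)}\leq\hat\alpha\Norm{\hat x(t)}+b\Uinf$, so \eqref{eq:mu}
holds with $\mu_1=b/(1-\hat\alpha)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

Let $x$ and $\hat x$ be the states of the two models, started at zero. Write
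$A_s,B_s,C_s,T_s$ for the values of $A,B,C,T$ at $p(s)$, and put
$e(s)=x(s)-T_s\hat x(s)$. By \eqref{eq:iso}, $E_{u,p}(t)=\Norm{C_te(t)}$ and
\begin{equation}\label{eq:step}
T_s\hat x(s+1)=A_sT_s\hat x(s)+B_su(s).
\end{equation}
Subtracting this from the state equation in \eqref{eq:lpv} gives
\begin{equation}\label{eq:error}
\begin{aligned}
e(s+1)&=A_se(s)+w(s+1),\qquad e(0)=0,\\
w(s+1)&:=(T_s-T_{s+1})\hat x(s+1).
\end{aligned}
\end{equation}
Since $p\in\mathcal{S}_\Delta$, we have $w(s)=0$ unless $\Delta$ divides $s$.
For such $s\leq t$, the lag $t-s$ is one of $i,i+\Delta,i+2\Delta,\ldots$, and
therefore
\begin{equation}\label{eq:sum}
\begin{aligned}
E_{u,p}(t)&\leq K_C\sum_{s=1}^{t}\alpha^{t-s}\Norm{w(s)}\\
&\leq K_C\,\frac{\alpha^i}{1-\alpha^\Delta}\,\sup_{s\geq1}\Norm{w(s)}.
\end{aligned}
\end{equation}
Now $w(s+1)=(I-T_{s+1}T_s^{-1})\,T_s\hat x(s+1)$. By \eqref{eq:used},
\eqref{eq:step} and \eqref{eq:mu},
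\[
\Norm{w(s+1)}\leq\KMt(p)\,(\alpha K_T\mu_1+K_B)\,\Uinf.
\]
Together with \eqref{eq:sum} and $\KMt(p)\leq K_M$, this proves
\eqref{eq:main}.

For \eqref{eq:companion}, write instead
$w(s+1)=(T_sT_{s+1}^{-1}-I)\,T_{s+1}\hat x(s+1)$. By \eqref{eq:printed} and
\eqref{eq:mu}, its norm is at most $K_M(p)K_T\mu_1\Uinf$, and \eqref{eq:sum}
applies again. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:special}}\label{app:special}

Put $c=(\alpha K_T\mu_1+K_B)K_C/(1-\alpha)$, so that
$g(\Delta,K,i)\leq cK\alpha^i$ for every $\Delta\geq1$. In case (1), choose
$\Delta_m$ with $cK_M\alpha^{\Delta_m}\leq\varepsilon$ and apply
\eqref{eq:main}.

For case (2), the map $(\bfp_1,\bfp_2)\mapsto I-M_{\bfp_1,\bfp_2}$ is uniformly
continuous on the compact set $\Pset\times\Pset$ and vanishes on the diagonal.
A small enough $\delta_m$ therefore ensures $c\KMt(p)\leq\varepsilon$. Apply
\eqref{eq:main} with $\Delta=1$ and $i=0$. \hfill$\square$

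\end{document}
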